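\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\sgn}{sgn}

\title{Generic Uniqueness of Weight-Decay Minimizers for One Input\\
and Its Failure in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a wide two-layer rectifier network with weight decay amounts to solving a lasso
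over a continuum of features. An ordinary lasso on $n$ samples has, for almost every
design, a unique solution with at most $n$ nonzero coefficients. We determine whether
networks with penalized biases inherit these properties, both for interpolation and for the
squared loss. With one input, the optimal function is unique for almost every dataset. With
two or more inputs and $n\ge30$, there is an open set of datasets that each have a continuum
of optimal functions, so noise in the inputs and labels does not restore uniqueness. For
the squared loss, there is a distribution with a density whose samples have this property
with probability tending to one. The optimal neurons in these examples include the vertices of
a zonotope inscribed in the unit sphere, which stay tied under every small perturbation of
the data. Sparsity fails as well. On an open set of datasets, some global minimizer has at
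least $2^{\sqrt{2n}-2}$ distinct neurons. Conversely, for almost every dataset, all
minimizers together use at most $\exp(O(\sqrt{n\log n}))$ neurons, and at most
$\exp(O(\sqrt n))$ when the input dimension is at least $n-1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Weight decay is often said to select one function among the many that a wide network can
fit to the data. For two-layer rectifier networks this view has a precise basis. Once the
width reaches the number $n$ of samples, the training problem has the optimal value of a
lasso whose features are all possible neurons \cite{neyshabur,rosset,bach,pilanci}, and a
lasso whose design is drawn from a density almost surely has a unique solution, with at
most $n$ nonzero coefficients \cite{tibshirani}. Datasets on which a network with penalized
biases has several optimal functions are known \cite{kim}, but they are constructed by
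hand, and they admit two readings. They may be accidents, like repeated columns in a lasso,
which a small perturbation of the data removes. Alternatively, the features of a network
may be so dependent that some ties between them survive every perturbation. To our
knowledge, it has not been determined which reading is correct.

We show that the answer depends on the number of inputs. The first reading is correct for
one input, and the second for two or more. We also bound the number of optimal neurons that
a typical dataset can have. Its logarithm can be of order $\sqrt n$ and not much larger.

\subsection{Main results}
\label{sec:results}

Two minimizers differ by a linear relation among the outputs of their neurons.
Theorem~\ref{thm:generic} shows that, outside a semialgebraic set of datasets of lower
dimension, such a relation also holds among the input gradients of the neurons, at every
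sample with a nonzero dual variable. With one input, this forces the optimal function to be
unique (Corollary~\ref{cor:one}). In any input dimension $d$, it limits the number of
neurons that occur in minimizers to $\exp(C\sqrt{n\log(2n+1)})$, and to $\exp(C\sqrt n)$ if
$d\ge n-1$, where $C$ is an absolute constant (Theorem~\ref{thm:count}). Exceptional
datasets can have $2^{n-3}$ optimal neurons.

Theorem~\ref{thm:open} shows that relations of this kind occur on open sets. For every
$d\ge2$, every $n\ge30$ and every strength of the penalty, there is an open set of datasets
on which the optimal function is not unique. If $d\ge\sqrt{2n}$, there is an open set on
which some minimizer has at least $2^{\sqrt{2n}-2}$ neurons, and the optimal functions form
a convex set whose dimension is of the same order. Hence, for $d\ge n-1$, the largest number
of optimal neurons that occurs on a set of positive measure is $\exp(\Theta(\sqrt n))$.
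Uniqueness also fails on open sets, for every $d\ge2$, when the network has an unpenalized
affine part (Remark~\ref{rem:skip}).

\subsection{Related work and notation}
\label{sec:related}

Earlier work falls into three groups. The first treats one input. With unpenalized biases,
the optimal function is often not unique \cite{savarese,debarre}, although it becomes unique
for almost all data when there are several outputs \cite{nakhleh}. Boursier and Flammarion
\cite{boursier} prove that penalizing the biases restores uniqueness for a network with an
unpenalized affine part, and Drabik et al.\ \cite{drabik} describe the optimal univariate
classifiers. The second group treats any dimension through convex duality, in which
zonotopes already appear \cite{pilanci}. The minimizers use finitely many neurons, with a
bound given by the number of activation patterns \cite{dedios}, and they form a polytope
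\cite{wang,mishkin}. Mishkin and Pilanci \cite{mishkin} give sufficient conditions for
uniqueness, and convergence rates for training have been derived under the assumption of a
unique nondegenerate minimizer \cite{chizat}. The closest work is that of Kim, Mishkin and
Pilanci \cite{kim}, who exhibit particular datasets with several optimal interpolants once
an assumption of \cite{boursier} is dropped. The present results decide when such behaviour
can have positive probability.

The third group supplies methods. Semialgebraic geometry is used to prove generic
properties of convex programs in \cite{bolte}, and to reduce coincidences between the
samples of a rectifier network to algebraic relations in \cite{gerek}. Inscribed zonotopes
are studied in \cite{manecke}. The notion of a stress comes from rigidity theory
\cite{asimow}, and the central step of Lemma~\ref{lem:persist} is a version of the argument
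that identifies active constraints in \cite{hare}.

An input $\xi\in\R^d$ is written as $x=(1,\xi)\in\R^{d+1}$. A dataset $(X,y)$ consists of
$n$ distinct inputs $x_i$ with real labels $y_i$, and it is viewed as a point of
$\R^{n(d+1)}$. The network $\sum_jb_j(w_j^\T x)_+$ has the penalty
$\frac12\sum_j(b_j^2+\|w_j\|^2)$, where $\|\cdot\|$ is the Euclidean norm, and its width is
unrestricted. After the usual rescaling and merging of neurons \cite{neyshabur}, a neuron
is a unit vector $w\in\R^{d+1}$, a network is a finitely supported family $a=(a_w)$ of real
numbers, and
\begin{equation*}
F_a(x)=\sum_wa_w(w^\T x)_+,\qquad \|a\|_1=\sum_w|a_w|
\end{equation*}
are its function and its penalty. The training problems are
\begin{equation}
\begin{aligned}
V_0(X,y)&=\min\bigl\{\|a\|_1:F_a(x_i)=y_i\text{ for all }i\bigr\},\\
V_\beta(X,y)&=\min_a\ \frac1{2n}\sum_{i=1}^n\bigl(F_a(x_i)-y_i\bigr)^2+\beta\|a\|_1,
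\qquad\beta>0.
\end{aligned}
\label{eq:problems}
\end{equation}
An optimal function is the function of a minimizer, and $\cN$ is the set of neurons that
occur in at least one minimizer. Section~\ref{sec:generic} contains the statements that
hold for almost every dataset, and Section~\ref{sec:open} constructs the open sets.
Section~\ref{sec:examples} gives explicit examples, and Section~\ref{sec:discussion}
states what remains open.

\section{Almost every dataset}
\label{sec:generic}

This section restricts the ways in which two minimizers can differ. For $\lambda\in\R^n$,
let $h_\lambda(w)=\sum_i\lambda_i(w^\T x_i)_+$. We call $\lambda$ feasible if
$|h_\lambda|\le1$ on the unit sphere, and we then call a neuron $w$ tied if
$|h_\lambda(w)|=1$. A feasible $\lambda$ certifies the network $a$ if
$h_\lambda(w)=\sgn a_w$ whenever $a_w\ne0$. For every network and every feasible $\lambda$,
\begin{equation}
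\sum_i\lambda_iF_a(x_i)=\sum_wa_wh_\lambda(w)\le\|a\|_1,
\label{eq:weak}
\end{equation}
with equality exactly when $\lambda$ certifies $a$.

\subsection{Certificates}
\label{sec:certificates}

The following facts are standard in substance \cite{dedios,wang,mishkin}. We prove them in
the form needed below.

\begin{proposition}[Certificates and tied neurons]
\label{prop:cert}
Fix a dataset and $\beta\ge0$.
\begin{enumerate}
\item[(i)] There is a minimizer with at most $n$ neurons. There are $z,\lambda\in\R^n$ such
that the minimizers are exactly the networks that have the outputs $z$ and are certified by
$\lambda$. For $\beta=0$, $z=y$ and $\lambda$ is a subgradient of $V_0(X,\cdot)$ at $y$. For
$\beta>0$, a network with outputs $z$ is a minimizer if and only if
$\lambda=(y-z)/(n\beta)$ certifies it.
\item[(ii)] Let $I=\{i:\lambda_i\ne0\}$. For every tied neuron $w$, with $s=h_\lambda(w)$,
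there are real numbers $\theta_i(w)$, $i\in I$, such that
\begin{equation}
w=s\sum_{i\in I}\theta_i(w)\lambda_ix_i,\qquad
\theta_i(w)=1\ \text{ if }w^\T x_i>0,\qquad\theta_i(w)=0\ \text{ if }w^\T x_i<0.
\label{eq:theta}
\end{equation}
\item[(iii)] Let $u=s\sum_{i\in I}\theta_i\lambda_ix_i$ and
$u'=s\sum_{i\in I}\theta'_i\lambda_ix_i$. If for every $i\in I$ either
$\theta_i=\theta_i'$ or $u^\T x_i=u'^\T x_i=0$, then $u=u'$. In particular, a tied neuron is
determined by $s$ and the signs of the $w^\T x_i$, and $\cN$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The terms of $h_\lambda$ have their kinks on distinct hyperplanes, so $h_\lambda\equiv0$
only for $\lambda=0$. The vectors $\pm((w^\T x_i)_+)_i$, over all neurons $w$, therefore
have a compact convex hull with the origin in its interior. Its gauge is $V_0(X,\cdot)$,
and by Carath\'eodory's theorem each of its boundary points is a convex combination of $n$
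of these vectors. Its polar is the set of feasible $\lambda$, so the subgradients of
$V_0(X,\cdot)$ at $z$ are the feasible $\lambda$ with $\lambda^\T z=V_0(X,z)$. The case
$\beta=0$ now follows from \eqref{eq:weak}. For $\beta>0$, the outputs minimize the
strongly convex function $\|z-y\|^2/(2n)+\beta V_0(X,z)$, which happens exactly when
$(y-z)/(n\beta)$ is such a subgradient.

(ii) Let $L$ be the subspace orthogonal to all $x_i$ with $i\in I$ and $w^\T x_i=0$. Near
$w$ in $L$, the function $h_\lambda$ is the inner product with
$\sum_{i:w^\T x_i>0}\lambda_ix_i$. It has the extreme value $s$ at $w$ on the unit sphere
of $L$, so the orthogonal projection of this vector onto $L$ is $sw$.

(iii) Every term of
$\|u-u'\|^2=s\sum_{i\in I}(\theta_i-\theta_i')\lambda_i\,x_i^\T(u-u')$ vanishes.
\end{proof}

\subsection{Relations among optimal neurons}
\label{sec:relations}

We call $c\in\R^{\cN}$ a relation if $F_c(x_i)=0$ for every $i$. The difference of two
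minimizers is a relation. By definition a relation satisfies one equation for each sample,
and the next theorem shows that it typically satisfies $d+1$ for each sample in $I$.

\begin{theorem}[Relations for almost every dataset]
\label{thm:generic}
For all $n$, $d$ and $\beta\ge0$, there is a semialgebraic set $\Sigma\subset\R^{n(d+1)}$ of
dimension less than $n(d+1)$, and hence of measure zero, such that the following holds for
every dataset outside $\Sigma$. Any $d+1$ or fewer inputs are linearly independent, and
every relation $c$ satisfies
\begin{equation}
\Gamma_i(c):=\sum_{w\in\cN}c_w\,\theta_i(w)\,w=0\qquad\text{for every }i\in I.
\label{eq:gamma}
\end{equation}
\end{theorem}

\begin{proof}
Since $n$ neurons suffice in \eqref{eq:problems}, the function $V_\beta$ is semialgebraic
by the Tarski--Seidenberg theorem. A semialgebraic function is differentiable outside a
semialgebraic set of lower dimension \cite[Chapter 2]{bochnak}. Let $\Sigma$ be the union of
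this set and the proper algebraic set on which some $\min(n,d+1)$ inputs are dependent.

Fix a dataset outside $\Sigma$, a minimizer $a$ and a sample $i\in I$. Move its input along
$x_i(t)=x_i+tu$, where the first coordinate of $u$ is zero, and keep the other inputs
fixed. For $w\in\cN$, the inputs orthogonal to $w$ are independent. Let $w(t)$ be the
projection of $w$ onto the orthogonal complement of the same inputs at time $t$. For small
$|t|$, this curve is smooth and the sign of every $w(t)^\T x_j(t)$ is constant. The outputs
$z_j(t)=\sum_wa_w(w(t)^\T x_j(t))_+$ and the penalty $P(t)=\sum_w|a_w|\,\|w(t)\|$ are
therefore smooth. By \eqref{eq:theta}, their derivatives at zero satisfy
\begin{equation*}
\lambda^\T\dot z=\sum_wa_w\sum_{j\in I}\lambda_j\theta_j(w)
\bigl(x_j^\T\dot w+w^\T\dot x_j\bigr)=\dot P+\lambda_iu^\T\Gamma_i(a).
\end{equation*}
In the first equality, the bracket vanishes whenever $w^\T x_j=0$, so the value of
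$\theta_j(w)$ at a kink plays no role. We have
\begin{equation*}
V_0\bigl(X(t),z(t)\bigr)\le P(t)\quad\text{if }\beta=0,\qquad
V_\beta\bigl(X(t),y\bigr)\le\frac{\|z(t)-y\|^2}{2n}+\beta P(t)\quad\text{if }\beta>0,
\end{equation*}
with equality at $t=0$, so the two sides have the same derivative there. By
Proposition~\ref{prop:cert}(i), the derivative of $V_\beta$ with respect to $x_i$ in the
direction $u$ is thus $-\lambda_iu^\T\Gamma_i(a)$ if $\beta=0$, and $\beta$ times this number
if $\beta>0$. Hence $u^\T\Gamma_i(a)$ has the same value for all minimizers.

Averaging minimizers gives a minimizer $a$ that uses every neuron of $\cN$. If $c$ is a
relation, then for small $t$ the network $a+tc$ has the same outputs and signs as $a$, so
it is a minimizer. Therefore $u^\T\Gamma_i(c)=0$ for every $u$ with first coordinate zero.
Also $x_i^\T\Gamma_i(c)=F_c(x_i)=0$, and these vectors $u$ span $\R^{d+1}$ together with
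$x_i$.
\end{proof}

If $x_i$ lies on no kink, then $\Gamma_i(a)$ is the gradient of $F_a$ at $x_i$. For
$i\in I$, all optimal functions then coincide on a neighbourhood of $x_i$. On the real line
there is no room for them to separate between the samples.

\begin{corollary}[Uniqueness for one input]
\label{cor:one}
If $d=1$, every dataset outside $\Sigma$ has exactly one optimal function.
\end{corollary}

\begin{proof}
Write $h=h_\lambda$ and $\ell=\sum_i\lambda_ix_i$, so that $h(w)-h(-w)=\ell^\T w$. Number
the samples of $I$ so that $\xi_1<\dots<\xi_r$. If $r\le1$, at most one neuron is tied, and
the output at $x_1$ determines its coefficient. Let $r\ge2$. The unit circle is divided
into the closed arcs $A_0,\dots,A_{r-1},-A_0,\dots,-A_{r-1}$, in this order, where
\begin{equation*}
A_0=\{w:w^\T x_1\ge0,\ w^\T x_r\ge0\},\qquad
A_k=\{w:w^\T x_k\le0\le w^\T x_{k+1}\}\quad(1\le k<r).
\end{equation*}
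Each arc $A$ is shorter than a half circle, and $h(w)=g_A^\T w$ on $A$ for some vector
$g_A$. We have $g_{A_0}=\ell$ and $g_{-A_0}=0$, so $-A_0$ contains no tied neuron.

We distribute each tied neuron $w$ over the arcs. If $w$ is interior to $A$, let
$\tau_A(w)=1$. If $w$ is an endpoint orthogonal to $x_i$, give the weight $\theta_i(w)$ to
the adjacent arc on which sample $i$ is active, and $1-\theta_i(w)$ to the other one. All
remaining weights are zero. By \eqref{eq:theta}, $\tau_A(w)=1$ implies $g_A=\pm w$, so
\begin{equation}
\tau_A(w)=1\quad\Longrightarrow\quad w\text{ is the only tied neuron in }A.
\label{eq:alone}
\end{equation}
Let $c$ be a relation, extended by zero outside $\cN$. Since
$\theta_{k+1}-\theta_k=\tau_{A_k}-\tau_{-A_k}$, the equation $\Gamma_{k+1}(c)=\Gamma_k(c)$
reads
\begin{equation}
\sum_{w\in A_k}\gamma_k(w)\,w=0,\qquad
\gamma_k(w)=c_w\tau_{A_k}(w)+c_{-w}\tau_{-A_k}(-w),\qquad1\le k<r.
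\label{eq:arcs}
\end{equation}
We claim that every $\gamma_k$ vanishes. Call $w\in A_k$ a site if $w$ or $-w$ is tied. Two
points of $A_k$ are linearly independent, so the claim holds if $A_k$ has at most two sites.

Suppose that $A_k$ has more. By \eqref{eq:alone}, it has exactly three. One of the arcs
$\pm A_k$, say $A$, has its endpoints $u_1,u_2$ as its only tied neurons, and $-A$ has a
single tied neuron $-v$, with $v$ interior to $A$. The function
\begin{equation*}
h(w)^2-h(-w)^2=\bigl(h(w)+h(-w)\bigr)\,\ell^\T w
\end{equation*}
is then positive at $u_1$ and $u_2$ and negative at $v$. Each factor is linear on $A$ and
changes sign at most once there, so $\ell^\T w$ changes sign in the interior of $A$. This
can happen for only one value of $k$. Neither endpoint of $A$ lies in $-A_0$ and at most
one lies in $A_0$, so one of them, say $u_1$, lies in an arc $\pm A_{k'}$ with
$k'\notin\{0,k\}$. Its weight on that arc is nonzero by \eqref{eq:alone}. Since
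$\gamma_{k'}=0$ and $-u_1$ is not tied, $c_{u_1}=0$. At most two terms remain in
\eqref{eq:arcs}, which proves the claim.

Summing over $k$ gives $c_w+c_{-w}=0$ for every $w$ outside $\pm A_0$. If $w\in A_0$ and
$\tau_{A_0}(w)\ne1$, the claim gives $c_w=0$, because $-w$ is not tied. At most one neuron
$w_0$ has $\tau_{A_0}(w_0)=1$, and then $w_0=\pm\ell$. Hence
\begin{equation*}
F_c(x)=b^\T x+c_{w_0}(w_0^\T x)_+,
\end{equation*}
where $b$ is a combination of neurons $w$ for which both $w$ and $-w$ are tied, and the
last term is absent if $w_0$ does not exist. Since $F_c(x_1)=F_c(x_r)=0$, we get
$b+c_{w_0}w_0=0$. If $w_0$ exists, then $\|\ell\|=1$, and for each of these neurons the
number $\ell^\T w=h(w)-h(-w)\in\{0,\pm2\}$ must be zero. Thus $b$ is orthogonal to $w_0$. In
either case both terms vanish, and $F_c\equiv0$.
\end{proof}

\subsection{The number of optimal neurons}
\label{sec:count}

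In higher dimensions, \eqref{eq:gamma} does not exclude relations. It does confine many
functions on $\cN$ to a space of dimension at most $n$, and this limits the size of $\cN$.

\begin{theorem}[A bound on the optimal neurons]
\label{thm:count}
There is an absolute constant $C$ such that every dataset outside $\Sigma$ satisfies
$\log|\cN|\le C\sqrt{n\log(2n+1)}$. If $d\ge n-1$, then $\log|\cN|\le C\sqrt n$.
\end{theorem}

\begin{proof}
Fix $s\in\{\pm1\}$ and let $P_0=\{w\in\cN:h_\lambda(w)=s\}$. It suffices to bound
$N=|P_0|$, and we may assume $N\ge9$. Let $B=5$ if $d\ge n-1$, and $B=2n+1$ otherwise.

We first show that a subset $Q\subseteq P_0$ whose span has dimension $r\ge1$ has at most
$B^r$ elements. On such a span, $n$ linear forms take at most
$\sum_{j\le r}2^j\binom nj\le(2n+1)^r$ sign vectors, and Proposition~\ref{prop:cert}(iii)
gives the general case. If $d\ge n-1$, the inputs are independent, so the first equation of
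\eqref{eq:theta} extends each $\theta_i$ to a linear function on the span of $Q$. The cubic
equations
\begin{equation}
\theta_i(w)\bigl(1-\theta_i(w)\bigr)\,w^\T x_i=0,\qquad i\in I,
\label{eq:cubic}
\end{equation}
hold on $Q$, and they have finitely many solutions in the span by
Proposition~\ref{prop:cert}(iii). A subset of $\R^r$ defined by equations of degree at most
three has at most $3\cdot5^{r-1}$ connected components \cite{milnor}, so $|Q|\le5^r$.

Let $\Theta$ be the span of the functions $1$ and $\theta_i$, $i\in I$, on $P_0$. By
\eqref{eq:theta}, it contains the linear functions of $w$, which form a space of dimension
at most $n$. Let $\mathcal F$ be the span of the products of a function in $\Theta$ with a
linear function. By Theorem~\ref{thm:generic}, every vector in $\R^{\cN}$ that is orthogonal
to the $n$ functions $w\mapsto(w^\T x_j)_+$ is orthogonal to each coordinate of
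$\theta_i(w)w$. These coordinates thus lie in the span of those $n$ functions, and
$\dim\mathcal F\le2n$.

We now construct a chain $P_0\supset P_1\supset\cdots$ that ends with a single neuron.
Suppose that $|P_t|\ge2$. By Proposition~\ref{prop:cert}(iii), there is $i\in I$ for which
none of the three factors in \eqref{eq:cubic} vanishes on all of $P_t$. Their product
vanishes on $P_t$, so one factor $f_t\in\Theta$ vanishes on at least a third of $P_t$. Let
$P_{t+1}$ be its zero set in $P_t$, let $Q_t=P_t\setminus P_{t+1}$, and let $r_t\ge1$ be the
dimension of the span of $Q_t$. The products of $f_t$ with linear functions vanish on
$P_{t+1}$ and span a space of dimension $r_t$ on $P_t$. Restricting $\mathcal F$ from $P_t$
to $P_{t+1}$ therefore lowers its dimension by at least $r_t$, and $\sum_tr_t\le2n$.

Group the steps into rounds, each of which ends as soon as the size of the set is at most a
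third of its size at the start of the round. A round reduces the size by a factor of at
most nine, so at least $\log_9\sqrt N$ rounds start at a size of at least $\sqrt N\ge3$. In
each of them, with sums over the steps of the round,
\begin{equation*}
\tfrac23\sqrt N\le\sum|Q_t|\le\sum B^{r_t}\le B^{\sum r_t}.
\end{equation*}
Hence $\log_9\sqrt N\cdot\log_B(\frac23\sqrt N)\le2n$, and
$\log N=O(\sqrt{n\log B})$.
\end{proof}

\section{Open sets of datasets}
\label{sec:open}

By \eqref{eq:theta}, a tied neuron away from the kinks is a partial sum of the vectors
$\lambda_ix_i$, up to sign, and it has length one. Many neurons are tied when many partial
sums lie on the unit sphere. This section finds configurations in which some of these
conditions follow from the others, and shows that they survive changes of the data.

\subsection{Inscribed zonotopes}
\label{sec:zonotopes}

Let $m_1^\ast,\dots,m_G^\ast\in\R^{d+1}$, with $G\ge2$, be pairwise linearly independent.
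Let $E\subseteq\{\pm1\}^G$ be the set of sign vectors $(\sgn w^\T m_g^\ast)_g$ without zero
entries, as $w$ ranges over $\R^{d+1}$. For $m=(m_0,m_1,\dots,m_G)$ and $\eps\in E$, define
\begin{equation*}
w_\eps(m)=m_0+\sum_{g=1}^G\eps_gm_g,\qquad q_\eps(m)=\|w_\eps(m)\|^2-1.
\end{equation*}
With $m_0^\ast=0$, the points $w_\eps^\ast=w_\eps(m^\ast)$ are the vertices of the zonotope
$\sum_g[-m_g^\ast,m_g^\ast]$. For every $g$, two elements of $E$ differ in the coordinate
$g$ alone, so the points $w_\eps(m)$ determine $m$. Let $J$ be the differential of
$q=(q_\eps)_{\eps\in E}$ at $m^\ast$.

\begin{definition}[Regular zonotopes and stresses]
\label{def:regular}
The zonotope is inscribed if $q(m^\ast)=0$. An inscribed zonotope is regular if the zero set
of $q$ contains a smooth manifold $\cM$ through $m^\ast$ with tangent space $\ker J$ at
$m^\ast$. A stress at $m$ is a vector $c\in\R^E$ orthogonal to the range of the differential
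of $q$ at $m$, which means that
\begin{equation}
\sum_\eps c_\eps w_\eps(m)=0\qquad\text{and}\qquad
\sum_\eps c_\eps\eps_gw_\eps(m)=0\quad\text{for every }g.
\label{eq:stress}
\end{equation}
A stress is even if $c_{-\eps}=c_\eps$ for every $\eps$.
\end{definition}

\begin{proposition}[Two regular zonotopes]
\label{prop:regular}
\leavevmode
\begin{enumerate}
\item[(i)] For $2\le k\le d+1$, the cube generated by $k$ orthogonal vectors of length
$k^{-1/2}$ is regular. The range of $J$ consists of the polynomials of degree at most two in
$\eps$, and the even stresses at $m^\ast$ form a space of dimension $2^{k-1}-1-\binom k2$.
\item[(ii)] In $\R^3$, the zonotope generated by the nine vectors $e_i/\sqrt{14}$ and
$(e_i\pm e_j)/(2\sqrt{14})$, $i<j$, is regular. Its $48$ vertices are the signed
permutations of $(1,2,3)/\sqrt{14}$, and the even stresses at $m^\ast$ form a space of
dimension three.
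\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $E=\{\pm1\}^k$ and
\begin{equation*}
q_\eps(m)=\Bigl(\sum_{g=0}^k\|m_g\|^2-1\Bigr)+2\sum_{g\ge1}\eps_g\,m_0^\T m_g
+2\sum_{1\le g<g'}\eps_g\eps_{g'}\,m_g^\T m_{g'}.
\end{equation*}
The $1+k+\binom k2$ coefficients of this polynomial vanish at $m^\ast$. Their differentials
there involve disjoint sets of the coordinates $\dot m_g^\T m^\ast_{g'}$, so they are
independent. The implicit function theorem gives $\cM$, and the range of $J$ is as stated.
The even stresses are spanned by the multilinear monomials of even degree at least four.

(ii) A sign vector in $E$ is specified by the signs $s_i$ of the coordinates of $w$ and by
the ordering of their absolute values. Let $\chi_{ij}=1$ if $|w_i|>|w_j|$ and $\chi_{ij}=0$
otherwise, and let $r_i=1+\sum_{j\ne i}\chi_{ij}$. Then
$\sgn(w_i\pm w_j)=s_i\chi_{ij}\pm s_j\chi_{ji}$, so the vertex is
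$\sum_is_ir_ie_i/\sqrt{14}$. After an invertible linear change from $m$ to ten vectors
$u_0,u_i,u_{ij}\in\R^3$,
\begin{equation*}
w_\eps(m)=u_0+\sum_is_iU_i,\qquad U_i=u_i+\sum_{j\ne i}\chi_{ij}u_{ij}.
\end{equation*}
Up to a constant factor, $J$ maps these vectors to the function
\begin{equation}
\sum_is_ir_i(u_0)_i+\sum_{i<j}s_is_j\bigl[r_j(U_i)_j+r_i(U_j)_i\bigr]+\sum_ir_i(U_i)_i .
\label{eq:blocks}
\end{equation}
The first sum, the three brackets and the last sum involve disjoint sets of unknowns and
different monomials in $s$, so $J$ splits into five blocks. The first block is injective.

The bracket for $i=1$, $j=2$ has six unknowns. Suppose that it vanishes, and put
$\rho=(U_1)_2/r_1=-(U_2)_1/r_2$. By the first expression, $\rho$ depends only on the set of
indices ranked below $1$, and by the second, only on the set ranked below $2$. List the
orderings from the smallest coordinate to the largest. Then $\rho$ takes one value $\rho_0$
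on $123$, $132$, $312$ and one value $\rho_1$ on $213$, $231$, $321$. When the set below $1$
is $\emptyset$, $\{3\}$, $\{2\}$, $\{2,3\}$, the value of $(U_1)_2$ is accordingly $\rho_0$,
$2\rho_0$, $2\rho_1$, $3\rho_1$. Since $(U_1)_2$ is affine in $(\chi_{12},\chi_{13})$, we get
$\rho_0+3\rho_1=2\rho_0+2\rho_1$, so $\rho$ is constant. The kernel of this block thus
consists of the infinitesimal rotations in the plane of $e_1$ and $e_2$, and its rank is
five. The other two brackets behave in the same way.

The range of the last block is spanned by the functions $r_i$ and $r_i\chi_{ij}$ of the six
orderings. It contains $1=\frac16\sum_ir_i$, $r_i$ and $r_i^2$, and hence the indicator of
every event $r_i=l$. These indicators are the entries of the $3\times3$ permutation matrix,
and they span the five-dimensional space orthogonal to the sign of the permutation. The
inner product of $r_1\chi_{12}$ with this sign is $-2+3-3\ne0$, so the last block has rank
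six.

On the nine-dimensional subspace where $u_0=0$ and $u_i$, $u_{ij}$ are multiples of $e_i$,
the equations $q=0$ reduce to six equations, one for each ordering, whose differential is
the last block. They define a manifold of dimension three through $m^\ast$. Applying the
rotations near the identity to it gives a manifold $\cM$ of dimension six with tangent
space $\ker J$. Finally, the first sum in \eqref{eq:blocks} is odd under $s\mapsto-s$, and
the other blocks span $3\cdot5+6=21$ of the $24$ dimensions of even functions on $E$.
\end{proof}

\subsection{A dataset for each zonotope}
\label{sec:base}

Fix an inscribed zonotope. Its support function
$H(w)=\sum_g|w^\T m_g^\ast|=\max_\eps w^\T w_\eps^\ast$ is at most one on the unit sphere,
with equality exactly at the vertices. Each vertex is the only maximizer over the zonotope
of the inner product with itself, so $\sgn(w_\eps^{\ast\T}m_g^\ast)=\eps_g$. The open cones
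\begin{equation*}
C_g^\pm=\bigl\{x:\pm\eps_g\,w_\eps^{\ast\T}x>0\text{ for every }\eps\in E\bigr\},
\end{equation*}
which we call cells, therefore contain $\pm m_g^\ast$, and
\begin{equation}
(w_\eps^{\ast\T}x)_+=\tfrac12(1\pm\eps_g)\,w_\eps^{\ast\T}x\qquad\text{for }x\in C_g^\pm.
\label{eq:cell}
\end{equation}
We identify $c\in\R^E$ with the network that gives the coefficient $c_\eps$ to the neuron
$w_\eps^\ast$. By \eqref{eq:stress} and \eqref{eq:cell}, the function of a stress at
$m^\ast$ vanishes on every cell. The samples will be placed in the cells, subject to the
requirement that their first coordinate equals one.

\begin{lemma}[Base inputs]
\label{lem:base}
Let $n_0\ge(G+1)(d+1)$, or, for the cube of Proposition~\ref{prop:regular}, let
$n_0\ge\binom{k+1}2+3$. After a rotation of the zonotope, there are distinct inputs
$x_1^\ast,\dots,x_{n_0}^\ast$, each in a cell, and a vector $\lambda^\ast$ with the following
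properties.
\begin{enumerate}
\item[(a)] The function $h^\ast=h_{\lambda^\ast}$ satisfies $0\le h^\ast\le1$ on the unit
sphere, and it equals one exactly at the vertices.
\item[(b)] The vectors $\bigl((w_\eps^{\ast\T}x_i^\ast)_+\bigr)_{\eps\in E}$ span the range
of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing the signs of some generators, we may assume that $(\pm1,1,\dots,1)\in E$. With
$p=\sum_{g\ge2}m_g^\ast$, both points $p\pm m_1^\ast$ are vertices. Hence $p^\T m_1^\ast=0$,
and $p^\T m_g^\ast>0$ for $g\ge2$. Rotate the zonotope so that $p$ points along the first
coordinate axis. Choose $\eta>0$ so small that $\pm m_1^\ast+\eta p$ and
$\pm m_1^\ast+2\eta p$ lie in $C_1^\pm$, and let $\kappa=1+1/\eta$. We take the $G+3$ points
\begin{equation*}
m_g^\ast\ (g\ge2),\qquad\pm m_1^\ast+\eta p,\qquad\pm m_1^\ast+2\eta p,
\end{equation*}
with the weights $2$, $1+\kappa$ and $-\kappa$, respectively. Put $\sigma=|w^\T m_1^\ast|$
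and $\pi=|w^\T p|$. The identities $2t_+=|t|+t$ and
$(t+t')_++(-t+t')_+=t'+\max(|t|,|t'|)$ give
\begin{equation*}
h^\ast(w)=\sum_{g\ge2}|w^\T m_g^\ast|
+\bigl[(1+\kappa)\max(\sigma,\eta\pi)-\kappa\max(\sigma,2\eta\pi)\bigr],
\end{equation*}
where the linear terms cancel because $\eta(1-\kappa)=-1$. The bracket equals $-\pi$ for
$\sigma\le\eta\pi$, equals $\sigma$ for $\sigma\ge2\eta\pi$, and is affine in $\sigma$ in
between. It thus lies in $[-\pi,\sigma]$, while the sum before it is at least $\pi$. Hence
$0\le h^\ast\le H$. At the vertices $\sigma>2\eta\pi$, so $h^\ast=H$ there, and (a) holds.
All the points have a positive first coordinate. Dividing each point by this coordinate and
multiplying its weight by the same number gives distinct inputs and leaves $h^\ast$
unchanged.

We add further inputs with weight zero. By \eqref{eq:cell}, the vector in (b) lies in the
range of $J$ for every input in a cell. This range is spanned by the functions
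$(1+\eps_g)w_\eps^{\ast\T}x$ and $(1-\eps_1)w_\eps^{\ast\T}x$ with $x\in\R^{d+1}$. Each of
the $G+1$ cells $C_1^-,C_1^+,\dots,C_G^+$ contains an open set of inputs, so completing the
inputs in each of them to a basis of $\R^{d+1}$ gives (b). For the cube, the vectors of the
first $k+3$ points already span a space that contains $1+\eps_g$ for $g\ge2$ and
$1\pm\eps_1$, so at most $\binom k2$ further inputs are needed. Any remaining inputs are
placed anywhere in the cells.
\end{proof}

Let $\one\in\R^E$ be the network with coefficient one on every vertex, and let
$y_i^\ast=F_\one(x_i^\ast)$. By (a), $\lambda^\ast$ certifies $\one$, and also $\one+c$ for
every small stress $c$. This gives a single dataset with many minimizers.

\subsection{Ties that persist}
\label{sec:persist}

A perturbation of the data moves the certificate, and it could in principle pull some
vertices into the interior of the ball. Regularity prevents this.

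\begin{lemma}[Persistence of the ties]
\label{lem:persist}
Let the zonotope be regular. For $\nu=1,2,\dots$, let $X^\nu$ be a finite set of inputs, of
any size, whose largest distance from the set of base inputs tends to zero. On $X^\nu$, let
$\lambda^\nu$ certify a network $a^\nu$. Suppose that $\|\lambda^\nu\|_1$ and $\|a^\nu\|_1$
are bounded and that $F_{a^\nu}(x_i^\ast)\to y_i^\ast$ for every $i$. Then the following
holds along a subsequence. For every stress $c$ at $m^\ast$ with $\one+c>0$ and all large
$\nu$, there is a network $b^\nu$ with at least $|E|$ neurons that is certified by
$\lambda^\nu$ and has the same outputs as $a^\nu$ on $X^\nu$, and
$F_{b^\nu}\to F_{\one+c}$ pointwise.
\end{lemma}

\begin{proof}
We first locate the neurons of $a^\nu$. Along a subsequence, the sum of the entries of
$\lambda^\nu$ over the inputs near $x_i^\ast$ converges to a number $\lambda_i^\infty$. The
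functions $h^\nu=h_{\lambda^\nu}$ then converge uniformly on the sphere to
$h^\infty=h_{\lambda^\infty}$, and $|h^\infty|\le1$. The functions $F_{a^\nu}$ are uniformly
Lipschitz, so \eqref{eq:weak} gives
\begin{equation*}
\|a^\nu\|_1\to\sum_i\lambda_i^\infty y_i^\ast=\sum_\eps h^\infty(w_\eps^\ast)\le|E|,
\qquad
\|a^\nu\|_1\ge\sum_wa_w^\nu h^\ast(w)\to\sum_i\lambda_i^\ast y_i^\ast=|E|.
\end{equation*}
Hence $h^\infty(w_\eps^\ast)=1$ for every $\eps$. By Lemma~\ref{lem:base}(a), it also follows
that the sum of $|a_w^\nu|$ outside any neighbourhood of the vertices tends to zero.

For large $\nu$, every input of $X^\nu$ lies in a cell. Put
$m_0^\nu=\frac12\sum_j\lambda_j^\nu x_j^\nu$, and let $m_g^\nu$ be the sum of
$\pm\frac12\lambda_j^\nu x_j^\nu$ over the inputs in $C_g^\pm$. On a fixed small
neighbourhood $U_\eps$ of $w_\eps^\ast$ in the sphere, the activations are those of
\eqref{eq:cell}, so $h^\nu(w)=w_\eps(m^\nu)^\T w$ on $U_\eps$. The limit $h^\infty$ is linear
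on $U_\eps$ and attains its maximum one at $w_\eps^\ast$, so its gradient there is
$w_\eps^\ast$. Thus $w_\eps(m^\nu)\to w_\eps^\ast$ for every $\eps$, and $m^\nu\to m^\ast$.
Evaluating $h^\nu\le1$ in the direction of $w_\eps(m^\nu)$ gives $q_\eps(m^\nu)\le0$. The set
$U_\eps$ contains a tied neuron exactly when $q_\eps(m^\nu)=0$, and that neuron is
$w_\eps(m^\nu)$, with positive sign. The total coefficients $\alpha_\eps^\nu$ of $a^\nu$ in
the sets $U_\eps$ therefore satisfy
\begin{equation}
\alpha^\nu\ge0,\qquad q(m^\nu)\le0,\qquad(\alpha^\nu)^\T q(m^\nu)=0.
\label{eq:slack}
\end{equation}
Along a further subsequence, $\alpha^\nu\to\alpha$. Then
$F_\alpha(x_i^\ast)=F_\one(x_i^\ast)$ for every $i$, so $\one-\alpha$ is a stress at $m^\ast$
by Lemma~\ref{lem:base}(b).

We next show that $m^\nu\in\cM$ for all large $\nu$. Otherwise, let $\bar m^\nu\ne m^\nu$ be
the nearest point of $\cM$. Along a subsequence, the unit vectors in the directions
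$m^\nu-\bar m^\nu$ converge to a vector $u$ orthogonal to the tangent space $\ker J$. Since
$q(\bar m^\nu)=0$,
\begin{equation*}
\frac{q(m^\nu)}{\|m^\nu-\bar m^\nu\|}\to\zeta=Ju\ne0 .
\end{equation*}
By \eqref{eq:slack}, $\zeta\le0$ and $\alpha^\T\zeta=0$. The stress $\one-\alpha$ is
orthogonal to $\zeta$, so $\one^\T\zeta=0$, which is impossible for a nonzero vector
$\zeta\le0$.

All the neurons $w_\eps(m^\nu)$ are therefore tied. At points of $\cM$ near $m^\ast$, the
rank of the differential of $q$ is at least the rank of $J$ by continuity, and at most this
rank because $q$ vanishes on $\cM$. The spaces of stresses at $m^\nu$ thus converge to the
space at $m^\ast$, and we can choose stresses $c^\nu$ at $m^\nu$ that converge to
$\one+c-\alpha$. Let $b^\nu$ be obtained from $a^\nu$ by adding $c_\eps^\nu$ to the
coefficient of $w_\eps(m^\nu)$. By \eqref{eq:stress}, this changes no output on $X^\nu$. The
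new coefficients converge to $\one+c>0$, so $b^\nu$ has all the stated properties.
\end{proof}

\begin{theorem}[Open sets with many optimal functions]
\label{thm:open}
Let $\beta\ge0$.
\begin{enumerate}
\item[(a)] For every $d\ge2$ and $n\ge30$, there is a nonempty open set of datasets, each of
which has a continuum of optimal functions.
\item[(b)] If $4\le k\le d+1$ and $n\ge\binom{k+1}2+3$, there is a nonempty open set of
datasets on which the optimal functions form a convex set of dimension at least
$2^{k-1}-1-\binom k2$, and some minimizer has at least $2^k$ neurons.
\item[(c)] If $\beta>0$ and $d\ge2$, there are a distribution of $(\xi,y)$ with a bounded
density and constants $C,\delta>0$ such that, for every $n$, a dataset of $n$ independent
samples has a continuum of optimal functions with probability at least
$1-Ce^{-2\delta^2n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a regular zonotope with $n_0$ base inputs. Call a dataset good if some minimizer has at
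least $|E|$ neurons, and the dimension of the convex set of optimal functions is at least
the dimension of the space of even stresses at $m^\ast$.

For an even stress, $F_c(x)=\frac12\sum_\eps c_\eps|w_\eps^{\ast\T}x|$. If this function
vanishes on all inputs $(1,\xi)$, it vanishes on $\R^{d+1}$, because it is even, continuous
and positively homogeneous. Then $c=0$, because distinct antipodal pairs of vertices have
their kinks on distinct hyperplanes. The functions $F_{\one+c}$, where $c$ is zero or a
member of a basis of small even stresses, are thus affinely independent. Affine
independence can be checked at finitely many points, so it passes to functions that
converge to them pointwise. Consequently, any sequence of datasets whose minimizers and
certificates satisfy the hypotheses of Lemma~\ref{lem:persist} contains a good dataset.

Let $\beta=0$, and let datasets of size $n_0$ converge to $(X^\ast,y^\ast)$. Near $X^\ast$,
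the maximum of $|h_\lambda|$ on the sphere is at least a fixed positive multiple of
$\|\lambda\|_1$, because $h_\lambda\equiv0$ only for $\lambda=0$. The certificates are
therefore bounded, and so are the penalties $\|a^\nu\|_1=(\lambda^\nu)^\T y^\nu$. The
functions $F_{a^\nu}$ interpolate and are uniformly Lipschitz, so
$F_{a^\nu}(x_i^\ast)\to y_i^\ast$. Every such sequence thus contains a good dataset, which
means that all datasets in a neighbourhood of $(X^\ast,y^\ast)$ are good.

Let $\beta>0$, and give the base inputs the labels $y_i^\ast+n_0\beta\lambda_i^\ast$. By
Proposition~\ref{prop:cert}(i), $\one$ is a minimizer for these base samples. Call a dataset
of any size $\delta$-close if each of its samples is within $\delta$ of a base sample, and
the fraction near each base sample is within $\delta$ of $1/n_0$. Consider $\delta$-close
datasets with $\delta\to0$. Comparison with the zero network bounds $\|a^\nu\|_1$, and the
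formula $\lambda=(y-z)/(n\beta)$ then bounds $\|\lambda^\nu\|_1$. The objectives converge to
the objective of the base samples, uniformly over networks of bounded penalty. That
objective is strongly convex in the outputs at the base inputs, so
$F_{a^\nu}(x_i^\ast)\to y_i^\ast$. As before, there is $\delta>0$ for which every
$\delta$-close dataset is good. These datasets include an open set of datasets of size
$n_0$.

Part (b) follows by taking the cube and $n_0=n$. Part (a) follows from (b) with $k=4$ if
$d\ge3$, and from Proposition~\ref{prop:regular}(ii) if $d=2$, where $(G+1)(d+1)=30$. For
(c), take the same zonotopes with $n_0=30$, and decrease $\delta$ until the balls of radius
$\delta$ around the base samples are disjoint. By Hoeffding's inequality, $n$ samples from
the uniform distribution on their union are $\delta$-close with probability at least
$1-2n_0e^{-2\delta^2n}$.
\end{proof}

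For $n\ge18$ and $d\ge\sqrt{2n}$, part (b) applies with $k=\lfloor\sqrt{2n}\rfloor-1$ and
gives a minimizer with at least $2^{\sqrt{2n}-2}$ neurons. The second bound of
Theorem~\ref{thm:count} is therefore sharp up to the constant $C$, and the first up to a
factor of order $\sqrt{\log n}$. The failure of uniqueness does not require such a large
width. By Proposition~\ref{prop:cert}, the minimizers form a polytope defined by sign
constraints and $n$ equations, so its vertices have at most $n$ neurons. In part (a), two
of these vertices have different functions, and both are global minimizers at every width
of at least $n$.

\begin{remark}[An unpenalized affine part]
\label{rem:skip}
Suppose that the vertices span $\R^{d+1}$, as they do for $d=2$ and for the cube with
$k=d+1$. The equations $q_\eps=q_{-\eps}=0$ make $m_0$ orthogonal to $\sum_g\eps_gm_g$ for
every $\eps$, so $m_0=0$ on $\cM$ near $m^\ast$. The certificates in
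Lemma~\ref{lem:persist} then satisfy $\sum_j\lambda_j^\nu x_j^\nu=0$, so adding a function
$u^\T x$ to a network does not change the left side of \eqref{eq:weak}. The networks $b^\nu$
thus remain optimal when such a term is available at no cost. Hence, for every $d\ge2$, the
uniqueness theorem of \cite{boursier} fails on an open set of datasets.
\end{remark}

\section{Illustrations}
\label{sec:examples}

For two inputs, a direction along which the optimal function is undetermined can be written
down. In the coordinates of Proposition~\ref{prop:regular}(ii), give the vertex
$(s_1r_1,s_2r_2,s_3r_3)/\sqrt{14}$ the coefficient $s_1s_2\,\omega(r_1,r_2)$, where $\omega$
is antisymmetric, $\omega(1,2)=3$ and $\omega(1,3)=\omega(2,3)=-1$. The sum of
$\omega(r_1,r_2)\,r_2$ over all six orderings is $6-3-3-3+1+2=0$. Over the orderings with
$r_1>r_2$, and over those with $r_1>r_3$, it is $-3+1+2=0$. The same holds with the indices
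$1$ and $2$ exchanged, so by \eqref{eq:blocks} these coefficients form an even stress. Its
function is nonzero, and it vanishes on every cell.

In high dimension, two minimizers can make very different predictions. Let $k\ge4$ be a
power of two, and take the $k\times k$ Hadamard matrix whose first row consists of ones.
The uniform distribution on its rows and their negatives has the same moments of order at
most two as the uniform distribution on $\{\pm1\}^k$. Multiplied by $2^k$, it is therefore a
network $\alpha\ge0$ for which $\alpha-\one$ is a stress of the cube. At the input in the
direction of $\sum_gm_g^\ast$, the ratio $F_\one/F_\alpha$ is the mean of $|\sum_g\eps_g|$
over the cube, which is at least $\sqrt{k/3}$ by H\"older's inequality and the fourth
moment. Applying Lemma~\ref{lem:persist} with $c=0$ and with $c=t(\alpha-\one)$, for $t$
slightly below one, gives an open set of datasets on which two optimal predictions at this
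input differ by a factor of at least $\sqrt k/2$.

Finally, the exceptional set in Theorem~\ref{thm:count} cannot be omitted. For the cube, the
first $k+3$ inputs of Lemma~\ref{lem:base} already carry the certificate $\lambda^\ast$. They
give a dataset of size $n=k+3$ with a minimizer that has $2^{n-3}$ neurons.

\section{Discussion and conclusion}
\label{sec:discussion}

The analogy with the lasso predicts a unique and sparse solution for almost every dataset.
For a two-layer rectifier network, almost every dataset does determine the values of the
optimal function at the samples, and its gradients at the samples that have a nonzero dual
variable and lie on no kink. With one input, the whole function is determined. With two or
more, the function can change between the samples at no cost, and it can do so with
positive probability under any distribution with a positive density. On such datasets, a
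description of the trained function must involve the training algorithm, even if that
algorithm always reaches a global minimum. Uniqueness of the minimizer is accordingly a
substantive assumption, which an appeal to general position does not justify.

Some questions remain open. For $\sqrt{2n}\le d<n-1$, our upper and lower bounds on
$\log|\cN|$ differ by a factor of order $\sqrt{\log n}$, and we have not determined the
growth of $|\cN|$ in a fixed dimension. The datasets of Theorem~\ref{thm:open} consist of
tight clusters, and we do not know how likely a tie is for Gaussian inputs. Classification
losses, vector outputs and deeper networks are outside the scope of the proofs.

\end{document}
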